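\documentclass[a4paper,12pt,leqno]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\CPSD}{\mathcal{CS}_+}
\newcommand{\CPSDR}{\mathrm{cpsd}\textnormal{-rank}}
\newcommand{\HR}{\mathrm{hyp}\textnormal{-rank}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Hyperbolic polynomials, degree reduction, and completely positive semidefinite matrices}
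\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gram matrix of positive semidefinite matrices is called completely positive semidefinite (cpsd). The size of the factors admits no computable bound, even for approximate factorizations. Prakash and Varvitsiotis asked how the corresponding rank behaves for other families of cones. We treat hyperbolicity cones, with the degree in the role of the size. If $X$ is an $n\times n$ cpsd matrix with diagonal entries at most one, $J$ is the all-ones matrix and $0<\eps\le 1/2$, we show that $X+\eps(I+J)$ is a Gram matrix of vectors in a hyperbolicity cone of degree $n^{O(1/\eps)}$. The perturbation cannot be omitted.

This follows from a degree reduction theorem. For every hyperbolic polynomial in $n$ variables, of any degree, there is one of degree $(n/\eps)^{O(1)}$ with the same eigenvalue distribution at every point, up to a Wasserstein error of $\eps$ times the spectral radius. The same holds for self-adjoint linear pencils over any tracial von Neumann algebra. Thus, for spectral distributions of pencils, the hyperbolic analogue of Connes' embedding problem has a positive answer with polynomial bounds.
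\end{abstract}

\section{Introduction}

The cone $\CPSD^n$ of \emph{completely positive semidefinite} (cpsd) matrices consists of all matrices $(\tr(A_iA_j))_{i,j=1}^n$, where $A_1,\dots,A_n$ are Hermitian positive semidefinite (psd) matrices of a common size. The least possible size is the $\CPSDR$.

This parameter behaves very differently from its commutative counterpart, the cp-rank, which is $O(n^2)$. Clifford algebras give examples with cpsd-rank $2^{\Omega(\sqrt n)}$ \cite{PSVW,GLL}. Prakash and Varvitsiotis \cite{PV} explained these examples through extreme correlation matrices. It later turned out that the cpsd-rank is unbounded for fixed $n$ \cite{Slof}, already for $n=10$ \cite{DPP}.

Prakash and Varvitsiotis proposed to find upper and lower bounds for the analogous \emph{Gram-rank} of other families of cones. They also drew attention to hyperbolic polynomials and their generalized Clifford algebras. We combine the two suggestions and study the Gram-rank of hyperbolicity cones.

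A real homogeneous polynomial $H$ of degree $D\ge1$ is \emph{hyperbolic} with respect to a vector $e$ if $H(e)\ne0$ and, for every real $x$, all roots $\lambda_1(x),\dots,\lambda_D(x)$ of $t\mapsto H(te-x)$ are real. These roots are the \emph{eigenvalues} of $x$. The vectors with nonnegative eigenvalues form the \emph{hyperbolicity cone} $\Lambda(H)$. The quadratic form
\[
\la x,x\ra_H:=\lambda_1(x)^2+\dots+\lambda_D(x)^2
\]
defines a possibly degenerate inner product \cite{BGLS}. For the determinant one recovers the psd cone and the trace inner product.

We define $\HR(X)$ as the least degree of a hyperbolic polynomial $H$ for which $X_{ij}=\la u_i,u_j\ra_H$ with $u_1,\dots,u_n\in\Lambda(H)$. The degree is a natural measure of size: it equals $d$ both for $\R^d_+$ and for the $d\times d$ psd cone, and it is the parameter of the barrier $-\log H$ \cite{Gul}. Clearly $\HR(X)\le\CPSDR(X)$. The Clifford examples of \cite{PV} are Gram matrices in a Lorentz cone, so their hyp-rank is at most two. We show that a similar collapse occurs for every cpsd matrix after a small perturbation.

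Let $J$ be the all-ones matrix. Let $\mathcal T^n\supseteq\CPSD^n$ be the closure of the set of matrices $(\tau(A_iA_j))_{i,j=1}^n$, where the $A_i$ are positive elements of a tracial von Neumann algebra $(\mathcal A,\tau)$.

\begin{theorem}\label{thm:gram}
There is an absolute constant $C$ such that the following hold for all $n\ge2$ and $0<\eps\le1/2$.
\begin{itemize}
\item[$(i)$] If $X\in\mathcal T^n$ has diagonal entries at most one, then
\[
\HR\big(X+\eps(I+J)\big)\le n^{C/\eps}.
\]
\item[$(ii)$] Suppose that $X_{ij}=\tau(A_iA_j)$ with $0\preceq A_i\preceq 1$, or that $X_{ij}=\frac1D\la u_i,u_j\ra_H$, where $H$ is hyperbolic of any degree $D$ and all eigenvalues of the $u_i$ lie in $[0,1]$. Then
\[
\HR\big(X+\eps(I+J)\big)\le (n/\eps)^{C}.
\]
\end{itemize}
\end{theorem}

Up to scaling, every interior point of $\CPSD^n$ has the form $X+\eps(I+J)$ in $(i)$. Both the perturbation and the passage to hyperbolicity cones are needed.

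\begin{theorem}\label{thm:sharp}
$(i)$ The hyp-rank is unbounded on $\CPSD^{10}$.

$(ii)$ No computable function $f$ satisfies $\CPSDR(X+\frac1k(I+J))\le f(n,k)$ for all $n,k\ge2$ and all $X\in\CPSD^n$ with diagonal entries at most one.
\end{theorem}

Part $(i)$ adapts the example of \cite{DPP}, and part $(ii)$ is a routine consequence of $\mathsf{MIP}^*=\mathsf{RE}$ \cite{MIP}. Both are proved in Section~\ref{sec:compare}.

\paragraph{Main technical result.}
Write $\mu^H_x=\frac1D\sum_j\delta_{\lambda_j(x)}$ for the eigenvalue distribution of $x$, and $W$ for the $1$-Wasserstein distance. A homogeneous polynomial on $\R^n$ is \emph{stable} if it is hyperbolic with respect to $\one=(1,\dots,1)$ and its hyperbolicity cone contains $\R^n_+$.

\begin{theorem}\label{thm:main}
For $n\ge2$ and $0<\eps\le1/2$ there is an integer
\[
N=N(n,\eps)=O\big(n^8\eps^{-4}\log^4(n/\eps)\big)
\]
with the following property. For $x\in\R^n$, let $\mu_x$ be either
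\begin{itemize}
\item[$(a)$] the eigenvalue distribution of $\sum_ix_iu_i$, where $H$ is any hyperbolic polynomial and $u_1,\dots,u_n\in\Lambda(H)$ sum to $e$; or
\item[$(b)$] the spectral distribution of $\sum_ix_iA_i$, where $A_1,\dots,A_n$ are positive elements of any tracial von Neumann algebra and sum to $1$.
\end{itemize}
Then there is a stable polynomial $h$ of degree $N$ such that
\begin{equation}\label{eq:main}
W(\mu^h_x,\mu_x)\le\eps\|x\|_\infty\quad\text{for all }x\in\R^n.
\end{equation}
\end{theorem}

A change of coordinates removes the positivity assumptions.

\begin{corollary}\label{cor:general}
Let $n\ge2$ and $0<\eps\le1/2$. Let $V$ be an $n$-dimensional real vector space that either carries a polynomial hyperbolic with respect to $e\in V$, or consists of self-adjoint elements of a tracial von Neumann algebra and contains $e=1$. Let $\mu_x$ be the eigenvalue (or spectral) distribution of $x\in V$, and let $\|x\|$ be its spectral radius. Then there is a polynomial $h$ on $V$, hyperbolic with respect to $e$ and of degree $O(n^{12}\eps^{-4}\log^4(n/\eps))$, with $W(\mu^h_x,\mu_x)\le\eps\|x\|$ for all $x\in V$.
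\end{corollary}

We have not optimized the exponents. Polynomial growth in both parameters is necessary in Theorem~\ref{thm:main}: for $\eps\le1/8$ one needs $N\ge\max\{n/4,1/(2\eps)\}$ (see the Appendix). The theorem controls the distribution of the eigenvalues. It does not say that the extreme eigenvalues are preserved, or that $h$ can be evaluated efficiently.

The proof has two steps. First we solve a $\bar\partial$-equation to approximate the fractional power $H^{N/D}$ by a polynomial of degree $N$ whose roots lie within $O(\eta)$ of the real axis. Then a heat operator makes the roots real, at the cost of a displacement of order $\eta\sqrt N$. This cost is small because the first step can be carried out with $N$ almost linear in $1/\eta$.

\paragraph{Related work on dimension reduction.}
Connes' embedding problem asks whether tuples in a tracial von Neumann algebra can be approximated in moments by matrices. By \cite{DP}, it is enough to consider second moments of projections. The answer is negative \cite{MIP}. Even when the input consists of matrices, the version of Theorem~\ref{thm:main} that requires $h$ to be the determinant of a psd pencil admits no computable bound (Corollary~\ref{cor:matrices}). The upper bounds for approximate cpsd-rank in \cite{AKN} depend on additional data of a given factorization. We know of no earlier general degree reduction theorem for hyperbolic polynomials.

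\paragraph{Further related work and open problems.}
Br\"and\'en \cite{Bra} found a hyperbolic polynomial no power of which has a definite determinantal representation. Netzer and Thom \cite{NT} related such representations to generalized Clifford algebras. Spectrahedral descriptions of hyperbolicity cones can be exponentially large \cite{RRSW}, and according to a recent preprint they need not exist \cite{OAI}. These results limit how well matrices can imitate hyperbolic polynomials. Ours concerns the opposite direction.

The first step of our proof is a quantitative form of the method of Duval and Sibony \cite{DS} for approximating positive closed currents by hypersurfaces that avoid a compact set; see also \cite{Gue}. The second step uses de Bruijn's theorem on strips \cite{dB} and the description of the heat operator as a Walsh, or finite free, convolution \cite{MSS}. The spectral cutting in Section~\ref{sec:gram} is in the spirit of Connes' joint distribution argument, as used in \cite{Vid}.

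We leave open the optimal degree in Theorem~\ref{thm:main} and the optimal dependence on $\eps$ in Theorem~\ref{thm:gram}$(i)$. We also do not know whether Theorem~\ref{thm:gram}$(i)$ holds for all Gram matrices in hyperbolicity cones with diagonal entries at most one.

\subsection{Preliminaries}

We write $e_1,\dots,e_n$ for the standard basis, $|z|$ for the Euclidean norm, and $\Log$ for the principal logarithm.

\medskip\noindent{\bf Hyperbolic polynomials.}
We use the following facts from \cite{Gar,BGLS}. The cone $\Lambda(H)$ is convex. If all eigenvalues of $y$ are positive, then $H(x+iy)\ne0$ for all real $x$. The sum of the eigenvalues is a linear function, and the spectral radius is a seminorm. If all eigenvalues of $w$ vanish, then $H(x+w)=H(x)$ for all $x$.

By the Helton--Vinnikov theorem \cite{HV,LPR}, for any $u,v$ there are real symmetric $D\times D$ matrices $U,V$ with
\begin{equation}\label{eq:HV}
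H(te+au+bv)=H(e)\det(tI+aU+bV).
\end{equation}

Multiplying polynomials in disjoint variables shows that the hyp-rank is subadditive. It is invariant under positive scaling, and $\HR(I_n)\le n$. Moreover,
\begin{equation}\label{eq:lorentz}
E\succeq0\ \text{ and }\ E_{ii}\le\eps\text{ for all }i\quad\Longrightarrow\quad\HR(E+\eps J)\le2.
\end{equation}
To see this, write $E$ as the Gram matrix of vectors $y_i$, and use the vectors $(\sqrt\eps,y_i)/\sqrt2$ with $H(t,y)=t^2-|y|^2$.

\medskip\noindent{\bf Traces and measures.}
A tracial von Neumann algebra $(\mathcal A,\tau)$ is a von Neumann algebra with a faithful normal tracial state. The spectral distribution $\mu$ of a self-adjoint element $A$ is defined by $\int f\,d\mu=\tau(f(A))$. For compactly supported probability measures on $\R$,
\[
W(\mu,\nu)=\sup_{f\ 1\text{-Lipschitz}}\Big|\int f\,d\mu-\int f\,d\nu\Big|
=\int_\R\big|\mu((r,\infty))-\nu((r,\infty))\big|\,dr.
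\]

\medskip\noindent{\bf Complex analysis.}
We abbreviate plurisubharmonic to psh. We need two classical results.

\begin{theorem}[{\cite[Theorem 4.4.2]{Hor}}]\label{thm:hormander}
Let $\Phi$ be psh on $\C^n$, and let $f$ be a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\Phi}<\infty$. Then there is $u\in L^2_{\rm loc}$ with $\bar\partial u=f$ and
\[
\int|u|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\Phi}.
\]
\end{theorem}

\begin{theorem}[Grace--Walsh--Szeg\H{o}, see {\cite[Section 3.4]{RS}}]\label{thm:gws}
Let $B$ be a symmetric multiaffine polynomial in $N$ variables. If $\beta_1,\dots,\beta_N$ lie in a closed disc, then $B(\beta_1,\dots,\beta_N)=B(w,\dots,w)$ for some $w$ in that disc.
\end{theorem}

\section{Stable potentials, polynomial approximation, and the heat operator}

\subsection{Stable potentials}
Both cases of Theorem~\ref{thm:main} are instances of one analytic notion. Set
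\[
\Omega=\{z\in\C^n:0\notin\conv(z_1,\dots,z_n)\}.
\]
If $\C_+$ is the open right half-plane, then $\Omega$ is the union of the sets $c\,\C_+^n$ over all $c\ne0$. For real $x$ put $S(x)=[\min_ix_i,\max_ix_i]$.

\begin{defn}
A \emph{stable potential} is a psh function $\varphi$ on $\C^n$ that is pluriharmonic on $\Omega$ and satisfies
\[
\varphi(cz)=\varphi(z)+\log|c|\quad(c\ne0),\qquad\varphi(\bar z)=\varphi(z),\qquad\varphi(\one)=0.
\]
\end{defn}

Stable potentials form a convex set.

\begin{lemma}\label{lem:potential}
Let $\varphi$ be a stable potential.
\begin{itemize}
\item[$(i)$] There is a holomorphic function $G$ on $\Omega$ with $|G|=e^\varphi$, $G(\one)=1$, $G(cz)=cG(z)$ and $G(\bar z)=\overline{G(z)}$.
\item[$(ii)$] For real $x$ there is a unique probability measure $\mu^\varphi_x$ on $S(x)$ such that $\varphi(t\one-x)=\int\log|t-\lambda|\,d\mu^\varphi_x(\lambda)$ for all $t\in\C$. For $\im t>0$,
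\[
G(t\one-x)=\exp\int\Log(t-\lambda)\,d\mu^\varphi_x(\lambda).
\]
\end{itemize}
\end{lemma}

\begin{proof}
On the convex set $\C_+^n$ there is a unique holomorphic $G$ with $|G|=e^\varphi$ and $G(\one)=1$. Uniqueness gives the symmetry under conjugation. For fixed $z\in\C^n_+$, the function $c\mapsto G(cz)/(cG(z))$ is holomorphic and unimodular on the convex set $\{c:cz\in\C_+^n\}$, so it equals one. Hence $G$ extends to $\Omega$ by homogeneity.

The function $t\mapsto\varphi(t\one-x)$ is subharmonic on $\C$ and harmonic outside $S(x)$, and it equals $\log|t|+o(1)$ at infinity. The Riesz decomposition and Liouville's theorem give $\mu_x^\varphi$. The two sides of the last formula are holomorphic, have the same modulus, and are asymptotic to $t$. They therefore agree.
\end{proof}

\begin{lemma}\label{lem:examples}
In cases $(a)$ and $(b)$ of Theorem~\ref{thm:main}, respectively,
\[
\varphi(z)=\frac1D\log\Big|\frac{H(\sum_iz_iu_i)}{H(e)}\Big|
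\qquad\text{and}\qquad
\varphi(z)=\tau\Big(\log\Big|\sum_iz_iA_i\Big|\Big)
\]
are stable potentials with $\mu_x^\varphi=\mu_x$.
\end{lemma}

The second function is the logarithm of the Fuglede--Kadison determinant, whose plurisubharmonicity is due to Brown \cite{Bro}. The Appendix contains a short proof of the lemma.

\subsection{Approximation by a polynomial}
Let $m=\binom n2$, let $\ell_{ij}(s,z)=(1-s)z_i+sz_j$, and set
\[
\psi(z)=\sum_{i<j}\int_0^1\log|\ell_{ij}(s,z)|\,ds.
\]
Then $\psi/m$ is a stable potential: apply Lemma~\ref{lem:examples} to the algebra of bounded functions on the edges of a simplex. For $z\ne0$ define
\[
\rho(z)=\frac{\dist(0,\conv(z_1,\dots,z_n))}{\|z\|_\infty}.
\]
The numerator and the denominator are both $1$-Lipschitz for $\|\cdot\|_\infty$, and $\rho\le1$.

\begin{lemma}\label{lem:approx}
Let $0<\eta\le1/30$, and let $M\ge42n\eta^{-1}\log(1/\eta)$ and $N>mM$ be integers. Given a stable potential $\varphi$, form the stable potential
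\begin{equation}\label{eq:mix}
\tilde\varphi=\frac{(N-mM)\varphi+M\psi}{N}.
\end{equation}
Let $G$ be its function from Lemma~\ref{lem:potential}, and let $F=G^N$. Then there is a real homogeneous polynomial $P$ of degree $N$ such that
\begin{equation}\label{eq:relative}
|P(z)/F(z)-1|\le1/2\qquad\text{whenever }\rho(z)\ge2\eta.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The weight.} Consider the psh function
\[
\psi_\eta(z)=\sum_{i<j}\int_0^1\log\max\{|\ell_{ij}(s,z)|,\ \eta\|z\|_\infty\}\,ds.
\]
We have $\psi_\eta\ge\psi$, with equality where $\rho\ge\eta$.

Suppose that $0<\rho(z)\le\eta/2$, and normalize $\|z\|_\infty=1$. The point of the polygon $\conv(z_1,\dots,z_n)$ nearest to $0$ lies on a segment between two of the $z_i$. Write it as $\ell_{ij}(s_0,z)$. Then $|\ell_{ij}(s,z)|\le\eta/2+2|s-s_0|$, and $[0,1]$ contains an interval of length $\eta/4$ with endpoint $s_0$. Hence
\begin{equation}\label{eq:gain}
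\psi_\eta(z)-\psi(z)\ge\int_0^{\eta/4}\log\frac{\eta}{\eta/2+2r}\,dr=\frac{1-\log2}{4}\,\eta\ge\frac\eta{14}.
\end{equation}
We use the psh weight $\Phi=2(N-mM)\varphi+2M\psi_\eta+|z|^2$. On $\Omega$ it satisfies
\begin{equation}\label{eq:weight}
|F|^2e^{-\Phi}=e^{-2M(\psi_\eta-\psi)}e^{-|z|^2}.
\end{equation}

\emph{The $\bar\partial$-equation.} Let $\chi$ equal $0$ where $\rho\le\eta/4$, equal $1$ where $\rho\ge\eta/2$, and be affine in $\rho$ in between. Almost everywhere $|\nabla\rho|\le2/\|z\|_\infty$, and so
\[
|\bar\partial\chi|^2=\tfrac14|\nabla\chi|^2\le\frac{16n}{\eta^2|z|^2}.
\]
The function $\chi F$, extended by zero, is locally Lipschitz on $\C^n$. Put $f=\bar\partial(\chi F)=F\bar\partial\chi$. Since $\int_{\C^n}|z|^{-2}e^{-|z|^2}=\pi^n/(n-1)$, equations \eqref{eq:gain} and \eqref{eq:weight} give
\[
\int|f|^2e^{-\Phi}\le\gamma:=32\pi^n\eta^{-2}e^{-M\eta/7}.
\]
Take $u$ from Theorem~\ref{thm:hormander}. Then $\chi F-u$ is entire. Let $P$ be the homogeneous part of degree $N$ of its Taylor series. As $\chi F$ is homogeneous of degree $N$,
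\[
(\chi F-P)(z)=\frac1{2\pi}\int_0^{2\pi}e^{-iN\theta}u(e^{i\theta}z)\,d\theta.
\]
The weight is invariant under $z\mapsto e^{i\theta}z$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:L2}
\int|\chi F-P|^2e^{-\Phi}(1+|z|^2)^{-2}\le\gamma.
\end{equation}

\emph{The pointwise bound.} Let $\|a\|_\infty=1$ and $\rho(a)\ge2\eta$. On the polydisc of radius $\eta/2$ about $a$ we have $\rho\ge\eta$ and $|z|^2\le2n$. There $\chi=1$ and $|F|^2e^{-\Phi}\ge e^{-2n}$. Apply the mean value inequality to the holomorphic function $1-P/F$ and use \eqref{eq:L2}:
\begin{align*}
|1-P(a)/F(a)|^2&\le(\pi\eta^2/4)^{-n}e^{2n}(1+2n)^2\gamma\\
&=32(1+2n)^2(4e^2)^n\eta^{-2n-2}e^{-M\eta/7}\\
&\le\tfrac14\eta^{-6n}e^{-M\eta/7}\le\tfrac14.
\end{align*}
Here we used $4e^2\le1/\eta$ and $128(1+2n)^2\le\eta^{-2n}$. Homogeneity gives \eqref{eq:relative}. Finally, $F(\bar z)=\overline{F(z)}$ and $\rho(\bar z)=\rho(z)$. Thus \eqref{eq:relative} remains true when the coefficients of $P$ are replaced by their real parts.
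\end{proof}

The gain in \eqref{eq:gain} is linear in $\eta$ because $\psi$ averages over the edges of the simplex. A gain of order $\eta^2$ would not suffice for the argument below.

\subsection{Moving the roots to the real line}
For $\Delta\ge0$, let $T_\Delta=\exp(-\frac12\Delta^2\partial_t^2)$ act on polynomials in $t$. It preserves the leading term and commutes with derivatives and translations.

\begin{lemma}\label{lem:heat}
Let $p$ be a polynomial of degree at most $N$.
\begin{itemize}
\item[$(i)$] If $p\ne0$ is real and all its roots satisfy $|\im t|\le\Delta$, then all roots of $T_\Delta p$ are real.
\item[$(ii)$] For each $t\in\C$ there is $w\in\C$ with $|w|\le2\Delta\sqrt N$ and $(T_\Delta p)(t)=p(t-w)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part $(i)$ is due to de Bruijn \cite{dB}; we recall its proof in the Appendix.

For $(ii)$, note that $T_\Delta(t^N)$ is a rescaled Hermite polynomial. It is the characteristic polynomial of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\Delta\sqrt1,\dots,\Delta\sqrt{N-1}$. Its roots $\beta_j$ therefore satisfy $|\beta_j|\le2\Delta\sqrt N$.

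Let $B$ be the symmetric multiaffine polynomial in $N$ variables with $B(w,\dots,w)=p(t-w)$. Then $(T_\Delta p)(t)=B(\beta_1,\dots,\beta_N)$. Indeed, both sides are linear in $p$, and on the spanning family $p(t)=(t-\alpha)^N$ both equal $\prod_j(t-\alpha-\beta_j)$. Now apply Theorem~\ref{thm:gws}.
\end{proof}

\subsection{Proof of the main technical result}
By Lemma~\ref{lem:examples}, Theorem~\ref{thm:main} is a special case of the following statement.

\begin{theorem}\label{thm:potential}
For $n\ge2$ and $0<\eps\le1/2$ there is $N=O(n^8\eps^{-4}\log^4(n/\eps))$ with the following property. For every stable potential $\varphi$ on $\C^n$, some stable polynomial $h$ of degree $N$ satisfies $W(\mu_x^h,\mu_x^\varphi)\le\eps\|x\|_\infty$ for all $x\in\R^n$.
\end{theorem}

\begin{proof}
Let $\eta,M,N,\tilde\varphi,F,P$ be as in Lemma~\ref{lem:approx}, and set
\[
\kappa=12\eta\sqrt N,\qquad s=n\kappa.
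\]
The parameters will be chosen at the end, and will satisfy $s\le1/3$.

\medskip\emph{Construction of $h$.} Let $q(x)=\sum_ix_i^2-\frac1n(\sum_ix_i)^2$. For real $x$ put
\[
\Delta(x)=4\eta\sqrt{q(x)},\qquad p_x(t)=P(t\one-x).
\]
The leading coefficient $P(\one)$ of $p_x$ is positive by \eqref{eq:relative}. The interval $S(x)$ has length at most $\sqrt{2q(x)}$. If $d=\dist(t,S(x))>\Delta(x)$, then
\begin{equation}\label{eq:region}
\rho(t\one-x)\ge\frac{d}{d+\sqrt{2q(x)}}\ge\frac{4\eta}{4\eta+\sqrt2}\ge2\eta.
\end{equation}
By \eqref{eq:relative}, all roots of $p_x$ therefore lie within $\Delta(x)$ of $S(x)$.

With $\partial=\sum_i\partial/\partial z_i$, define
\[
g=\sum_{k\ge0}\frac{(-8\eta^2q)^k}{k!}\,\partial^{2k}P.
\]
This is a real homogeneous polynomial of degree $N$. The form $q$ is constant on lines in direction $\one$, so
\[
g_x(t):=g(t\one-x)=(T_{\Delta(x)}p_x)(t).
\]
By Lemma~\ref{lem:heat}$(i)$, $g$ is hyperbolic with respect to $\one$. By Lemma~\ref{lem:heat}$(ii)$, the roots of $g_x$ lie within $3\Delta(x)\sqrt N$ of $S(x)$. Since $q(e_i)\le1$, we obtain $e_i+\kappa\one\in\Lambda(g)$. Hence
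\[
h(z)=g\Big(\frac{z+\kappa(\sum_iz_i)\one}{1+n\kappa}\Big)
\]
is stable of degree $N$.

\medskip\emph{Comparison of the distributions.} By homogeneity we may assume $\|x\|_\infty=1$. Write $\nu=\mu_x^g$ and $\tilde\mu=\mu_x^{\tilde\varphi}$. The measures $\mu_x^h$ and $\tilde\mu$ are supported in $[-1,1]$. Each eigenvalue $\lambda'$ for $h$ corresponds to the eigenvalue $(1+n\kappa)\lambda'-\kappa\sum_ix_i$ for $g$. Thus
\begin{equation}\label{eq:shift}
W(\mu_x^h,\nu)\le2s.
\end{equation}

Since $q(x)\le n$, we have $\Delta(x)\le2\Delta(x)\sqrt N\le s$. In particular, the roots $\alpha_1,\dots,\alpha_N$ of $p_x$ satisfy $|\im\alpha_j|\le s$. Let $\alpha=\frac1N\sum_j\delta_{\alpha_j}$ and $y=3s$. For $\xi\in\{\nu,\alpha,\tilde\mu\}$ and real $r$, define
\[
\theta_\xi(r)=\frac1\pi\int\arg(r+iy-\lambda)\,d\xi(\lambda),
\]
with arguments in $(0,\pi)$. We make three comparisons.

First, for real $\lambda$ the number $\frac1\pi\arg(r+iy-\lambda)$ differs from the indicator of $\lambda>r$ by $\frac1\pi\arctan(y/|r-\lambda|)$. For $\xi\in\{\nu,\tilde\mu\}$ this gives
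\begin{equation}\label{eq:smooth}
\int_{-1}^1|\theta_\xi(r)-\xi((r,\infty))|\,dr\le\frac2\pi\int_0^1\arctan\frac yr\,dr\le3s\Big(1+\log\frac1s\Big).
\end{equation}

Second, by \eqref{eq:region}, the estimate \eqref{eq:relative} holds at $t\one-x$ whenever $\im t\ge y$. On this half-plane,
\[
\sum_j\Log(t-\alpha_j)-N\int\Log(t-\lambda)\,d\tilde\mu(\lambda)=\Log\frac{P(t\one-x)}{F(t\one-x)}-\log P(\one).
\]
Indeed, both sides are continuous, have the same exponential, and vanish at infinity. The imaginary part of the right side has absolute value at most $\pi/6$. Hence
\begin{equation}\label{eq:arg}
\int_{-1}^1|\theta_\alpha-\theta_{\tilde\mu}|\le\frac1{3N}.
\end{equation}

Third, fix $t$ with $\im t\ge y$, and let $c=g_x'(t)/g_x(t)$. Then $T_{\Delta(x)}(p_x'-cp_x)$ vanishes at $t$. By Lemma~\ref{lem:heat}$(ii)$, $p_x'(t-w)=cp_x(t-w)$ for some $|w|\le s$. Since $|t-\alpha_j|\ge2s$, we have $p_x(t-w)\ne0$ and
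\[
\Big|\frac{g_x'(t)}{g_x(t)}-\frac{p_x'(t)}{p_x(t)}\Big|
=\Big|\sum_j\Big(\frac1{t-w-\alpha_j}-\frac1{t-\alpha_j}\Big)\Big|
\le\sum_j\frac{2s}{|t-\alpha_j|^2}.
\]
Integrate this bound along the vertical ray from $r+iy$ to infinity, where the difference of the arguments tends to zero. Then integrate over $r\in[-1,1]$. We obtain
\begin{equation}\label{eq:flow}
\int_{-1}^1|\theta_\nu-\theta_\alpha|\le\frac{2s}\pi\int_{2s}^\infty\min\Big\{\frac\pi v,\frac2{v^2}\Big\}\,dv\le2s\Big(1+\log\frac1s\Big).
\end{equation}

Finally, \eqref{eq:mix} gives $W(\tilde\mu,\mu_x^\varphi)\le2mM/N$. Combining this with \eqref{eq:shift}--\eqref{eq:flow}, and using $2mM+1/3\le n^2M$, we get
\begin{equation}\label{eq:total}
W(\mu_x^h,\mu_x^\varphi)\le10s\Big(1+\log\frac1s\Big)+\frac{n^2M}N.
\end{equation}

\medskip\emph{Choice of the parameters.} Let $L=\log(n/\eps)>1$. For a small absolute constant $c_0>0$, take
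\[
\eta=\frac{c_0\eps^3}{n^5L^3},\qquad M=\lceil42n\eta^{-1}\log(1/\eta)\rceil,\qquad N=\lceil2n^2M/\eps\rceil.
\]
The last term of \eqref{eq:total} is at most $\eps/2$. Since $\log(1/\eta)\le8L+\log(1/c_0)$,
\[
s^2=144n^2\eta^2N=O\big(n^5\eps^{-1}\eta\log(1/\eta)\big)=O\big(c_0\log(1/c_0)\big)\,\frac{\eps^2}{L^2},
\]
with absolute implied constants. For small enough $c_0$ we therefore have $\eta\le1/30$ and $s\le1/3$, and the first term of \eqref{eq:total} is at most $\eps/2$. With this choice $N=O(n^8\eps^{-4}L^4)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
After passing to a quotient, we may assume that the spectral radius is a norm. Let $V_0$ be the hyperplane on which $\mu_x$ has mean zero, and let $k=\dim V_0<n$. If $k=0$, a linear $h$ suffices.

Otherwise, Auerbach's lemma gives a basis $v_1,\dots,v_k$ of $V_0$ consisting of unit vectors whose coordinate functionals have norm one. Write $x=te+\sum_ic_iv_i$. Then $|t|\le\|x\|$ and $|c_i|\le\|x-te\|\le2\|x\|$. The $2k$ elements $u_i^\pm=(e\pm v_i)/(2k)$ have nonnegative spectrum and sum to $e$, and
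\[
x=\sum_i\big((t+kc_i)u_i^++(t-kc_i)u_i^-\big).
\]
The linear map $x\mapsto(t\pm kc_i)_{i,\pm}$ sends $e$ to $\one$, and has norm at most $2k+1$ into $\ell_\infty^{2k}$. Compose it with the polynomial that Theorem~\ref{thm:main} gives for the $u_i^\pm$ and accuracy $\eps/(2k+1)$.
\end{proof}

\section{Perturbed cpsd matrices have small hyp-rank}\label{sec:gram}

We now prove Theorem~\ref{thm:gram}. Call a symmetric $n\times n$ matrix $Y$ \emph{normalized} if, for some stable potential $\varphi$ on $\C^{n+1}$,
\[
x^{\sf T}Yx=\int\lambda^2\,d\mu^\varphi_{(x,0)}(\lambda)\quad\text{for all }x\in\R^n.
\]
By Lemma~\ref{lem:examples}, $(\tau(B_iB_j))$ is normalized whenever $B_i\succeq0$ and $\sum_iB_i\preceq1$. So is $(\frac1D\la u_i,u_j\ra_H)$ whenever the $u_i$ and $e-\sum_iu_i$ lie in $\Lambda(H)$.

\begin{lemma}\label{lem:assemble}
Let $n\ge2$, $0<\eps\le1/2$ and $\omega\ge1$. Suppose that $X=\sum_k\omega_kY_k+E$, where the sum is finite, each $Y_k$ is normalized, $\omega_k\ge0$ and $\sum_k\omega_k\le\omega$. Suppose also that $E\succeq-\frac\eps8I$ and $E_{ii}\le\eps/2$ for all $i$. Then
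\[
\HR\big(X+\eps(I+J)\big)\le\binom{n+1}2N\Big(n+1,\frac\eps{16\omega}\Big)+n+2.
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:potential} to the potential of each $Y_k$, with accuracy $\eps/(16\omega)$. This gives stable polynomials $h_k$ of degree $N$. Put $Z_k=(\frac1N\la e_i,e_j\ra_{h_k})_{i,j=1}^n$, so that $\HR(Z_k)\le N$.

The function $\lambda^2$ is $2\|x\|_\infty$-Lipschitz on $S((x,0))$. Therefore
\[
|x^{\sf T}(Z_k-Y_k)x|\le\frac{\eps}{8\omega}|x|^2.
\]
Hence $Z=\sum_k\omega_kZ_k$ is within $\eps/8$ of $\sum_k\omega_kY_k$ in operator norm. By Carath\'eodory's theorem, $Z$ is a nonnegative combination of at most $\binom{n+1}2$ of the $Z_k$.

The matrix $E'=X-Z+\frac\eps4I$ is psd and has diagonal entries at most $\eps$. Now apply \eqref{eq:lorentz} and subadditivity to
\begin{equation}\label{eq:assemble}
X+\eps(I+J)=Z+(E'+\eps J)+\tfrac{3\eps}4I.\qedhere
\end{equation}
\end{proof}

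The factors of a general cpsd matrix may have eigenvalues on arbitrarily many scales. To apply the lemma, we cut the spectrum into overlapping windows.

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
In case $(ii)$, the matrix $X/n^2$ is normalized. Apply Lemma~\ref{lem:assemble} with $\omega=n^2$ and $E=0$.

In case $(i)$, choose $X'=(\tau(A_iA_j))$, with $A_i\succeq0$ and $X'_{ii}\le1$, within $\eps/16$ of $X$ in operator norm. Let $K=(\sum_iA_i^2)^{1/2}$. Then $\tau(K^2)\le n$, and $A_i\preceq K$ by operator monotonicity of the square root.

For $k\in\mathbb Z$, let $\Pi_k$ be the spectral projection of $K$ for $[n^k,n^{k+1})$. Let $\Gamma_{kl}$ be the Gram matrix of $\Pi_kA_1\Pi_l,\dots,\Pi_kA_n\Pi_l$ for the real inner product $\operatorname{Re}\tau(A^*B)$. Each $A_i$ vanishes on $\ker K$, so $X'=\sum_{k,l}\Gamma_{kl}$.

We first show that distant scales interact weakly. For $r\ge2$ and $R=\sum_{l\le k-r}\Pi_l$,
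\begin{align*}
\sum_{l\le k-r}(\Gamma_{kl})_{ii}&=\tau\big((A_i^{1/2}\Pi_kA_i^{1/2})(A_i^{1/2}RA_i^{1/2})\big)\\
&\le\tau(\Pi_kA_i)\,\|RA_iR\|\\
&\le n^{-k}\tau(\Pi_kK^2)\cdot n^{k-r+1}.
\end{align*}
Summing over $k$ and using symmetry gives $\sum_{|k-l|\ge r}(\Gamma_{kl})_{ii}\le2n^{2-r}$. For $r=1$, the same sum is at most $X'_{ii}\le1$. Therefore
\begin{equation}\label{eq:scales}
\sum_{k,l}|k-l|\,(\Gamma_{kl})_{ii}\le1+\sum_{r\ge2}2n^{2-r}\le5.
\end{equation}

Let $b=\lceil20/\eps\rceil$ and $Q_k=\Pi_k+\dots+\Pi_{k+b-1}$. Let $X_k$ be the Gram matrix of $Q_kA_1Q_k,\dots,Q_kA_nQ_k$. Two scales at distance $r$ lie together in exactly $\max\{0,b-r\}$ windows. Thus
\begin{equation}\label{eq:windows}
X'-\frac1b\sum_kX_k=\sum_{k,l}\min\Big\{1,\frac{|k-l|}b\Big\}\Gamma_{kl}.
\end{equation}
This matrix is psd, and by \eqref{eq:scales} its diagonal entries are at most $\eps/4$.

If $Q_k\ne0$, equip $Q_k\mathcal AQ_k$ with the trace $\tau/\tau(Q_k)$. The elements $n^{-(k+b+1)}Q_kA_iQ_k$ are positive and sum to at most $Q_k$. Their Gram matrix $Y_k$ is therefore normalized. We have $\frac1bX_k=\omega_kY_k$, where
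\[
\omega_k=\frac1b\,n^{2(k+b+1)}\tau(Q_k)\le\frac{n^{2b+2}}b\,\tau(Q_kK^2).
\]
It follows that $\sum_k\omega_k\le n^{2b+3}$.

Truncate the convergent series $\sum_k\omega_kY_k$ to a finite sum, with error at most $\eps/16$ in operator norm. By \eqref{eq:windows}, $X$ then satisfies the hypotheses of Lemma~\ref{lem:assemble} with $\omega=n^{2b+3}$. The resulting bound is $(n\omega/\eps)^{O(1)}$. This is $n^{O(1/\eps)}$, because $1/\eps\le n^{1/\eps}$.
\end{proof}

\section{Relation to matrix factorizations and nonlocal games}\label{sec:compare}

The first part of Theorem~\ref{thm:sharp} uses the sums of five projections behind \cite{DPP}. The underlying rank count remains valid in every hyperbolicity cone.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}$(i)$]
By \cite{KRS}, for every rational $\lambda\in[\frac{5-\sqrt5}2,\frac{5+\sqrt5}2]$ there are five finite-dimensional orthogonal projections $R_i$ with $\sum_iR_i=\lambda I$. Take $\lambda=2+1/d$ with $d\ge2$. Let $X\in\CPSD^{10}$ be the Gram matrix of the $R_i$ and the $I-R_i$.

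Suppose that vectors $u_i,v_i\in\Lambda(H)$ have Gram matrix $X$. After factoring out the null space of $\la\cdot,\cdot\ra_H$, they satisfy the same linear relations as the projections. Thus $w=u_i+v_i$ is nonzero and independent of $i$, and $\sum_iu_i=\lambda w$.

Apply \eqref{eq:HV} to each pair $u_i,v_i$. The resulting matrices $U_i,V_i$ are psd and satisfy $\tr(U_iV_i)=\la u_i,v_i\ra_H=0$. Hence $U_iV_i=0$. The derivative of $\log|H|$ at $te+w$ in direction $u_i$ equals
\[
\tr\big(U_i(tI+U_i+V_i)^{-1}\big),
\]
which tends to $\rank U_i$ as $t\downarrow0$. The derivative in direction $w$ tends to the number $r\ge1$ of nonzero eigenvalues of $w$. By linearity, $\sum_i\rank U_i=\lambda r$. So $d$ divides $r$, and $\deg H\ge d$.
\end{proof}

For the second part we use two known facts about two-player nonlocal games.

First, let $x,y$ range over the disjoint question sets of the two players. The finite-dimensional quantum correlations are exactly the arrays $\tr(A^x_aA^y_b)$, where all the matrices are psd and $\sum_aA^x_a=\sum_bA^y_b=K$ for a single matrix $K$ with $\tr(K^2)=1$ \cite{SV}. We call such a family a \emph{strategy}.

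Second, no algorithm distinguishes the games whose supremal winning probability over all strategies is $1$ from those where it is at most $1/2$ \cite{MIP}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}$(ii)$]
Suppose that $f$ exists. Consider a game with $r$ questions in total and $l$ answers per question. Let $X$ be the Gram matrix of a strategy. Its diagonal entries are at most one. For $\eps=1/k$, take a psd factorization $(B^x_a)$ of $X+\eps(I+J)$ of size at most $f(rl,k)$. Here $x$ ranges over the questions of both players.

The matrices $K_x=\sum_aB^x_a$ satisfy, in Frobenius norm,
\[
\|K_x-K_{x'}\|^2\le2l\eps,\qquad\|K_x\|^2=1+(l+l^2)\eps.
\]
Fix a question $x_0$ and put $K'=K_{x_0}+\sum_x|K_x-K_{x_0}|$. Then $K'-K_x$ is psd and has norm at most $(r+1)\sqrt{2l\eps}$. For each $x$, add $K'-K_x$ to $B^x_1$, and then divide all the matrices by $\|K'\|$.

The result is a strategy of size at most $f(rl,k)$. Its probabilities differ from the original ones by at most a computable function of $r,l,k$ that tends to zero as $k\to\infty$. The optimal winning probability over strategies of bounded size is computable by quantifier elimination. We could therefore approximate the value of every game, contrary to \cite{MIP}.
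\end{proof}

\begin{corollary}\label{cor:matrices}
Restrict Theorem~\ref{thm:main}$(b)$ to matrix algebras and rational $\eps$. If $h$ is required to equal $\det(\sum_iz_iB_i)$, with psd matrices $B_i$ summing to the identity, then no computable function of $n$ and $\eps$ bounds the degree needed for \eqref{eq:main}.
\end{corollary}

\begin{proof}
Suppose there were such a bound. Run the proof of Theorem~\ref{thm:gram}$(i)$ with $X'=X\in\CPSD^n$. All the windows are matrix algebras, so the matrix $Z$ in \eqref{eq:assemble} would have computably bounded cpsd-rank.

The matrix $E'+\eps J$ has cpsd-rank at most $2^n$. To see this, write $E'$ as the Gram matrix of vectors $y_i\in\R^n$, and take anticommuting traceless Hermitian unitaries $\gamma_1,\dots,\gamma_n$ of size $2^n$. As in \cite{PSVW}, the matrices $2^{-n/2}(\sqrt\eps\,I+\sum_j(y_i)_j\gamma_j)$ form a psd factorization. Since $\CPSDR(I_n)\le n$, equation \eqref{eq:assemble} now contradicts Theorem~\ref{thm:sharp}$(ii)$.
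\end{proof}

A polynomial and its powers have the same eigenvalue distributions. Hence one also cannot require in Theorem~\ref{thm:main} that a computably bounded power of $h$ have a definite determinantal representation. For irreducible $h$, such representations of powers correspond to finite-dimensional $*$-representations of its generalized Clifford algebra \cite[Theorem 2.3]{NT}. In the examples of \cite{PV}, the polynomial has degree two and the representations are exponentially large. In general, the degree needed for approximation remains polynomial, while the matrix size has no computable bound.

\begin{thebibliography}{99}\small
\bibitem{AKN} P.~Abbasi, A.~Klingler, and T.~Netzer. Approximate completely positive semidefinite factorizations and their ranks. \emph{Linear Algebra Appl.}, 677, 2023.
\bibitem{BGLS} H.~H. Bauschke, O.~G\"uler, A.~S. Lewis, and H.~S. Sendov. Hyperbolic polynomials and convex analysis. \emph{Canad. J. Math.}, 53, 2001.
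\bibitem{Bra} P.~Br\"and\'en. Obstructions to determinantal representability. \emph{Adv. Math.}, 226, 2011.
\bibitem{Bro} L.~G. Brown. Lidskii's theorem in the type II case. In \emph{Geometric Methods in Operator Algebras}. Longman, 1986.
\bibitem{dB} N.~G. de Bruijn. The roots of trigonometric integrals. \emph{Duke Math. J.}, 17, 1950.
\bibitem{DS} J.~Duval and N.~Sibony. Polynomial convexity, rational convexity, and currents. \emph{Duke Math. J.}, 79, 1995.
\bibitem{DP} K.~Dykema and V.~I. Paulsen. Synchronous correlation matrices and Connes' embedding conjecture. \emph{J. Math. Phys.}, 57, 2016.
\bibitem{DPP} K.~Dykema, V.~I. Paulsen, and J.~Prakash. Non-closure of the set of quantum correlations via graphs. \emph{Comm. Math. Phys.}, 365, 2019.
\bibitem{Gar} L.~G{\aa}rding. An inequality for hyperbolic polynomials. \emph{J. Math. Mech.}, 8, 1959.
\bibitem{GLL} S.~Gribling, D.~de Laat, and M.~Laurent. Matrices with high completely positive semidefinite rank. \emph{Linear Algebra Appl.}, 513, 2017.
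\bibitem{Gue} V.~Guedj. Approximation of currents on complex manifolds. \emph{Math. Ann.}, 313, 1999.
\bibitem{Gul} O.~G\"uler. Hyperbolic polynomials and interior point methods for convex programming. \emph{Math. Oper. Res.}, 22, 1997.
\bibitem{HV} J.~W. Helton and V.~Vinnikov. Linear matrix inequality representation of sets. \emph{Comm. Pure Appl. Math.}, 60, 2007.
\bibitem{Hor} L.~H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}. North-Holland, third edition, 1990.
\bibitem{MIP} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen. $\mathsf{MIP}^*=\mathsf{RE}$. arXiv:2001.04383.
\bibitem{KRS} S.~A. Kruglyak, V.~I. Rabanovich, and Yu.~S. Samo\u{\i}lenko. On sums of projections. \emph{Funct. Anal. Appl.}, 36, 2002.
\bibitem{LPR} A.~S. Lewis, P.~A. Parrilo, and M.~V. Ramana. The Lax conjecture is true. \emph{Proc. Amer. Math. Soc.}, 133, 2005.
\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Finite free convolutions of polynomials. \emph{Probab. Theory Related Fields}, 182, 2022.
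\bibitem{NT} T.~Netzer and A.~Thom. Hyperbolic polynomials and generalized Clifford algebras. arXiv:1207.3159.
\bibitem{OAI} OpenAI. A nonspectrahedral hyperbolicity cone. Preprint, \texttt{github.com/openai/math}, 2026.
\bibitem{PSVW} A.~Prakash, J.~Sikora, A.~Varvitsiotis, and Z.~Wei. Completely positive semidefinite rank. \emph{Math. Program.}, 171, 2018.
\bibitem{PV} A.~Prakash and A.~Varvitsiotis. Correlation matrices, Clifford algebras, and completely positive semidefinite rank. arXiv:1702.06305.
\bibitem{RRSW} P.~Raghavendra, N.~Ryder, N.~Srivastava, and B.~Weitz. Exponential lower bounds on spectrahedral representations of hyperbolicity cones. arXiv:1711.11497.
\bibitem{RS} Q.~I. Rahman and G.~Schmeisser. \emph{Analytic Theory of Polynomials}. Oxford University Press, 2002.
\bibitem{SV} J.~Sikora and A.~Varvitsiotis. Linear conic formulations for two-party correlations and values of nonlocal games. \emph{Math. Program.}, 162, 2017.
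\bibitem{Slof} W.~Slofstra. The set of quantum correlations is not closed. \emph{Forum Math. Pi}, 7, 2019.
\bibitem{Vid} T.~Vidick. Almost synchronous quantum correlations. \emph{J. Math. Phys.}, 63, 2022.
\end{thebibliography}

\appendix
\section{Omitted proofs}

\subsection{Proof of Lemma \ref{lem:examples}}
Homogeneity, conjugation symmetry, the normalization and the identification of $\mu_x^\varphi$ are immediate in both cases.

In case $(a)$, $\varphi$ is psh. If all $y_i>0$, then $\sum_iy_iu_i-(\min_iy_i)e\in\Lambda(H)$, so $\sum_iy_iu_i$ has positive eigenvalues. Thus $H(\sum_iz_iu_i)\ne0$ when all $\im z_i>0$. By homogeneity it has no zero in $\Omega$, and $\varphi$ is pluriharmonic there.

In case $(b)$, restrict the pencil to a complex line $A=A_0+wB$. For $\delta>0$, differentiation gives
\[
\partial_w\partial_{\bar w}\,\tau\log(A^*A+\delta)=\delta\,\tau\big((A^*A+\delta)^{-1}B^*(AA^*+\delta)^{-1}B\big)\ge0.
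\]
Letting $\delta\downarrow0$ shows that $2\varphi$ is a decreasing limit of psh functions, and hence psh. Where $A$ is invertible, the formula also holds with $\delta=0$, so $\varphi$ is pluriharmonic there. For $z\in\Omega$, some scalar multiple of $\sum_iz_iA_i$ has positive invertible real part. Hence $\sum_iz_iA_i$ is invertible. \qed

\subsection{Proof of Lemma \ref{lem:heat}$(i)$}
Let $a>0$, and let $t=x+iy$ with $y>0$ and $y^2>\Delta^2-a^2$. A real linear factor $f$ of $p$ satisfies $|f(t+ia)|>|f(t-ia)|$. So does a quadratic factor $f(t)=(t-c)^2+b^2$ with $|b|\le\Delta$, because
\[
|f(t+ia)|^2-|f(t-ia)|^2=8ay\big((x-c)^2+y^2+a^2-b^2\big)>0.
\]
Thus all roots of the real polynomial $\cos(a\partial_t)p=\frac12(p(t+ia)+p(t-ia))$ satisfy $(\im t)^2\le\max\{\Delta^2-a^2,0\}$. By iteration, $\cos(\Delta\partial_t/\sqrt k)^kp$ has only real roots. These polynomials converge coefficientwise to $T_\Delta p$ as $k\to\infty$, and they all have the same leading term. The limit therefore has only real roots. \qed

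\subsection{Lower bounds for the degree in Theorem \ref{thm:main}}
Take the commuting functions $A_1(s)=s$ and $A_2(s)=1-s$ on $[0,1]$, and let the other $A_i$ be zero. Then $\mu_{e_1-e_2}$ is uniform on $[-1,1]$. The mean distance from a uniform point of this interval to a set of $N$ points is at least $1/(2N)$. Hence $N\ge1/(2\eps)$.

Next take $H=\prod_iz_i$ and $u_i=e_i$, and let a stable $h$ of degree $N$ satisfy \eqref{eq:main}. Let $a_i$ and $b_i$ be the first and second moments of $\mu^h_{e_i}$. The eigenvalues of $e_i$ lie in $[0,1]$ and sum to $Na_i$, so $b_i\le\min\{a_i,Na_i^2\}$. Also $\sum_ia_i=1$.

Comparing first moments at $x\in\{\pm1\}^n$ gives $\sum_i|a_i-1/n|\le\eps$. Averaging second moments over these $x$ gives $\sum_ib_i\ge1-2\eps$. The indices with $a_i>2/n$ contribute at most $2\eps$ to $\sum_ib_i$, and the others contribute at most $2N/n$. Therefore $N\ge(1-4\eps)n/2$, which is at least $n/4$ for $\eps\le1/8$. \qed

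\end{document}
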